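\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries On the number of restarts needed by a neural network regression estimate learned by gradient descent}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
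\end{center}

\noindent\textbf{Abstract}\\
We estimate a regression function on $\R^d$ which is a sum of $r$ ridge functions of smoothness $p$. Braun, Kohler and Walk obtained the rate $((\log n)^3/n)^{2p/(2p+1)}$ for $p\le1$ by restarting gradient descent about $n^{rd/(2p+1)}$ times on a logistic network with one hidden layer. Here the starting values of each run are drawn using the results of earlier runs, and the network is alternately enlarged and reduced. The estimate attains the minimax rate $n^{-2p/(2p+1)}$, without a logarithmic factor, for every $p>0$. If the design density is bounded away from zero and infinity on a ball, then $n^{(d-1)/(2p+1)+\epsilon}$ runs suffice. This exponent does not depend on $r$, and no separation or linear independence of the directions is needed. In an oracle model for least squares fits the exponent cannot be lowered. For an arbitrary bounded design the same estimate attains the minimax rate with $n^{r(d-1)/(2p+1)+\epsilon}$ runs.

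\section{Introduction}
\subsection{Scope of this article}
A sum of finitely many ridge functions can be estimated as accurately as a function of one variable. Finding its directions, however, is a nonconvex problem. Braun, Kohler and Walk (2019) proved that gradient descent on a network with one hidden layer nearly achieves the univariate rate, provided it is restarted until a single random initialization gets all $r$ directions right at once. As they point out, this takes very many restarts: the exponent of $n$ in their number is proportional to $r$.

The subject of this article is whether that dependence on $r$ is necessary. We show that, for a regular design, $r$ directions can be found with essentially the number of restarts required for one.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\R^d\times\R$, where $d\ge2$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is computed from the $n$ observations and judged by its $L_2$ error $\int|m_n(x)-m(x)|^2\PROB_X(dx)$. We take $X$ to be bounded. After rescaling, it lies in the closed Euclidean unit ball $\B$.

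\begin{definition}
Write $p=q+\beta$ with $q\in\N_0$ and $0<\beta\le1$. The class $\Hc(p,C)$ consists of all $g:[-1,1]\to\R$ with $|g^{(j)}|\le C$ for $0\le j\le q$ and $|g^{(q)}(t)-g^{(q)}(t')|\le C|t-t'|^\beta$. The \textbf{projection pursuit class} $\M(r,p,C)$ consists of all functions
\begin{equation}\label{model}
m(x)=\sum_{s=1}^r g_s(\bc_s^Tx)\quad(x\in\B)
\end{equation}
with $g_s\in\Hc(p,C)$ and arbitrary unit vectors $\bc_1,\dots,\bc_r\in\R^d$.
\end{definition}
Every $(p,C')$-smooth function on $\R$ in the sense of Braun, Kohler and Walk (2019) restricts to an element of $\Hc(p,C)$ for some $C$. The model contains univariate regression, so by Stone (1982) no estimate has a uniform rate better than $n^{-2p/(2p+1)}$.

\subsection{Main result of this article}
Like Braun, Kohler and Walk, we use networks with one hidden layer and the logistic squasher, apply gradient descent to a penalized empirical $L_2$ risk, and select among runs by that risk. We change the penalty and the starting values. The table compares the results. Logarithmic factors in the number of runs are omitted, and $\epsilon>0$ is arbitrary.
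\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}\hline
 & $p$ & design & loss in the rate & runs\\\hline
Braun, Kohler, Walk & $\le1$ & bounded & $(\log n)^{6p/(2p+1)}$ & $n^{rd/(2p+1)}$\\
Braun, Kohler, Krzy\.zak & any & bounded & $(\log n)^3$ & $n^{rd/(2p+1)}$\\
Theorem \ref{th1} a) & any & regular & none & $n^{(d-1)/(2p+1)+\epsilon}$\\
Theorem \ref{th1} b) & any & bounded & none & $n^{r(d-1)/(2p+1)+\epsilon}$\\\hline
\end{tabular}
\end{center}
The third row is the main result. Here ``regular'' means that the density of $X$ on $\B$ is bounded away from zero and infinity. It may be unknown and discontinuous. The bound is uniform over $\M(r,p,C)$. In particular $r$ may exceed $d$, and directions may be so close that large ridge functions almost cancel. For $d=r=5$ and $p=1$ the number of runs drops from about $n^{25/3}$ to $n^{4/3+\epsilon}$.

The proof rests on one decomposition (Lemma \ref{ledec}). Suppose a network with boundedly many directions approximates $m$ with error $e$. Then, up to a negligible remainder, $m$ is the sum of a part that can be found by searching near these directions and $r$ parts of size $O(e)$, each of which needs only one new direction. So adding directions greedily reduces the error by any prescribed factor. The constant in $O(e)$ does not depend on the number of directions in use. Hence the enlarged network can be replaced by one of the original size without losing the gain, and each such cycle halves the error.

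\subsection{Discussion of related results}
The rate itself is known; see Chen (1991), Section 22.3 in Gy\"orfi et al.\ (2002) and Zhao and Yang (2023) for results under various conditions. For $r=1$, Ga\"iffas and Lecu\'e (2007) attain it by aggregation over a grid of directions. The closest results for computable networks are Braun, Kohler and Walk (2019) and Braun, Kohler and Krzy\.zak (2019). The latter paper covers all $p>0$, using several hidden layers and one linear least squares problem per run. Both sample all $r$ directions jointly. Kohler (2025) and Kohler, Krzy\.zak and Molinero R\"omer (2026) analyze gradient descent for over-parametrized deep networks, with rates governed by the dimension of the design. Peng, Zhu and Xie (2026) prove convergence to a stationary point for gradient methods in model (\ref{model}).

Searching for one direction at a time goes back to Friedman and Stuetzle (1981). The analyses of Barron et al.\ (2008), Klusowski and Barron (2016) and Zhan, Zhang and Xia (2022) work with convex hulls of ridge functions and do not give the univariate rate for general $p$ and $d$. Ridgelet thresholding also avoids a joint search. Ridge functions have sparse ridgelet expansions (Donoho (2001)), and Cand\`es (2003) derived nearly minimax estimates from such expansions. That method uses coefficients with respect to a known measure. We know of no earlier estimate which attains the exact rate uniformly over $\M(r,p,C)$, for all $p$ and an unknown nonsmooth design density, at a cost whose exponent is free of $r$.

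Several ideas below are borrowed. The enlargement step is analyzed by the relaxed greedy argument of Jones (1992) and Barron (1993). Alternating enlargement and reduction is familiar from sparse recovery, e.g., Needell and Tropp (2009). The Gegenbauer expansion on the ball is due to Logan and Shepp (1975) and Petrushev (1998). Chen et al.\ (2023) group nearby directions at several scales in order to learn ReLU networks with Gaussian input; the exponent of their running time grows with the number of neurons. Our lower bound uses the counting argument known from statistical queries (Blum et al.\ (1994)).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\nu$ for the uniform distribution on $\B$. The norms of $L_2(\PROB_X)$ and $L_2(\nu)$ are $\|\cdot\|_X$ and $\|\cdot\|_\nu$. For functions of $x$, $\|\cdot\|_\infty$ is the supremum over $\B$. For unit vectors let $\dist(v,w)=\min\{\|v-w\|,\|v+w\|\}$. A \emph{list} $S$ is a finite nonempty sequence of unit vectors, $|S|$ is its length, and $S\cup S'$ denotes concatenation.

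The letter $c$ stands for positive constants that may change at each occurrence. They depend only on the fixed parameters of Theorem \ref{th1} and of the lemma at hand, and never on $n$, on the directions or on the particular distribution. The same applies to the threshold in ``for large $n$''.

\subsection{Outline}
Section \ref{se2} describes the estimate, Section \ref{se3} states the results, and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}
The estimate has parameters $r\in\N$, $p>0$, $\epsilon>0$ and $I_n\in\N$. Set
\[
J=\Big\lfloor\frac{\log_4n}{2p+1}\Big\rfloor,\quad K=4^J,\quad L_n=\lceil\log_2n\rceil,\quad Q=\lceil4rd/\epsilon\rceil,\quad R=2rQ^d,
\]
and put $h_j=2^{j-J}$ and $k_j=(4^j+J^2)2^{J-j}$ for $j=0,\dots,J$.

\emph{One run.} Let $\sigma(t)=1/(1+e^{-t})$. Given a list $S$, we use the network
\[
f_{\ba,\bb}(x)=\sum_{v\in S}\sum_{j=0}^J\sum_{k=-k_j}^{k_j}a_{v,j,k}\cdot\sigma\big(b_{v,j,k}^Tx+b_{v,j,k,0}\big),
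\]
which has $W\le c|S|K$ neurons. Its starting inner weights $\bb_S$ are
\[
b_{v,j,k}=4^jv,\qquad b_{v,j,k,0}=-kh_j.
\]
We call $f_{\ba,\bb_S}$ a \emph{network on $S$}. The penalized empirical risk is
\[
F(\ba,\bb)=\frac1n\sum_{i=1}^n|f_{\ba,\bb}(X_i)-Y_i|^2+\pen(\ba),\qquad
\pen(\ba)=\frac1n\sum_{v,j,k}4^{2jp}A_{v,j,k}^2,
\]
where $A_{v,j,k}=\sum_{l=-k_j}^ka_{v,j,l}$. Starting from $(\ba^{(0)},\bb^{(0)})=(\mathbf 0,\bb_S)$, the run performs $t_S=W^2nL_n^2$ steps
\[
\ba^{(t+1)}=\ba^{(t)}-\lambda\nabla_\ba F(\ba^{(t)},\bb^{(t)}),\qquad
\bb^{(t+1)}=\bb^{(t)}-\lambda'\nabla_\bb F(\ba^{(t)},\bb^{(t)}),
\]
with $\lambda=1/(4W^2)$ and any $\lambda'\in[0,n^{-20}]$. In a \emph{competition} between lists we carry out one run for each of them. The \emph{winner} is the first list with the smallest final value of $F$.

\emph{Random proposals.} Let $\mathcal T=\{2^{-1},2^{-2},\dots,2^{-2L_n}\}$. For a unit vector $z$ and $\tau\in\mathcal T$, the \emph{bundle} $\mathcal B(z,\tau)$ is the list of the $Q^d$ vectors
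\[
w_\iota/\|w_\iota\|,\qquad w_\iota=z+\frac{\tau}{Qd}\,\iota,\qquad\iota\in\{0,\dots,Q-1\}^d.
\]
To draw a \emph{proposal from $S$}, first choose one vector $u$ uniformly on the unit sphere. Then do the following $2r$ times independently: choose $w$ uniformly from the entries of $S\cup(u)$, choose $\rho$ and $\tau$ independently and uniformly from $\mathcal T$, choose $z$ uniformly among the unit vectors with $\|z-w\|\le4\rho$, and form $\mathcal B(z,\tau)$. The proposal is the concatenation of these $2r$ bundles. It has length $R$.

\emph{The search.} A \emph{cycle} transforms a list $S_0$ as follows.
\begin{enumerate}
\item \emph{Enlargement.} For $l=0,\dots,L_n-1$ draw $I_n$ independent proposals $S'$ from $S_l$, and let $S_{l+1}$ be the winner among the lists $S_l\cup S'$.
\item \emph{Reduction.} Draw $I_n$ independent proposals $S'$ from $S_{L_n}$. The result of the cycle is the winner among the lists $S'$ themselves.
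\end{enumerate}
We begin with any list of length one and perform $L_n$ consecutive cycles. Let $\tilde m_n$ be the trained network of the last winner. The estimate is
\[
m_n(x)=\max\{-\log n,\min\{\tilde m_n(x),\log n\}\}.
\]
It uses $L_n(L_n+1)I_n$ runs in total.

\section{Main result}\label{se3}
\begin{theorem}\label{th1}
Let $d\ge2$, $r\in\N$, $p,C,c_1,c_2,\epsilon>0$ and $\kappa\ge1$. Let $n\ge2$ and assume that $X$ takes values in $\B$, that
\begin{equation}\label{subg}
\EXP\{e^{c_1Y^2}\}\le c_2,
\end{equation}
and that $m\in\M(r,p,C)$. Define $m_n$ as in Section \ref{se2} and suppose that one of the following conditions holds.

\noindent\textbf{a)} $\PROB_X$ has a density with respect to $\nu$ with values in $[1/\kappa,\kappa]$, and
\[
I_n\ge n^{\frac{d-1}{2p+1}+\epsilon}.
\]
\textbf{b)} $\PROB_X$ is arbitrary, and $I_n\ge n^{\frac{r(d-1)}{2p+1}+\epsilon}$.

\noindent Then
\begin{equation}\label{rate}
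\EXP\int|m_n(x)-m(x)|^2\PROB_X(dx)\le c_3\cdot n^{-\frac{2p}{2p+1}},
\end{equation}
where $c_3$ depends only on $d,r,p,C,c_1,c_2,\epsilon$ and, in case a), on $\kappa$.
\end{theorem}

\noindent\textbf{Remark 1.} Case b) has the distributional assumptions of Theorem 1 in Braun, Kohler and Walk (2019). It removes their restriction $p\le1$ and their logarithmic factor, and for $\epsilon<r/(2p+1)$ it uses fewer runs. We do not know whether an exponent free of $r$ is possible for every design.

\medskip\noindent\textbf{Remark 2.} A run takes $O(n^2K^3L_n^5)$ arithmetic operations and evaluations of $\sigma$. In case a), with small $\epsilon$ and the smallest admissible $I_n$, the whole estimate therefore takes $O(n^{(d-1)/(2p+1)+5})$ operations for every fixed $r$. It needs $p$ and an upper bound on $r$, but not $C$, $c_1$, $c_2$ or $\kappa$. The result concerns exponents. Its constants are large and partly come from a compactness argument, and we make no claim about performance at moderate sample sizes.

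\medskip\noindent\textbf{Remark 3.} As in Braun, Kohler and Walk (2019), the inner weights hardly move within a run. The directions are learned through the restarts. Writing $\ba=n^{10}\tilde\ba$ turns a run with $\lambda'=\lambda n^{-20}$ into gradient descent in $(\tilde\ba,\bb)$ with one common step size. This is the lazy scaling of Chizat, Oyallon and Bach (2019).

\medskip
Because (\ref{rate}) is uniform, it can be transferred from the ball to a cube.

\begin{corollary}\label{co1}
Assume that $X$ takes values in a known cube contained in $\B$ and has a density bounded away from zero and infinity there. Assume $\EXP\{e^{c_1Y^2}|X\}\le c_2$ and $m\in\M(r,p,C)$. Then the rate (\ref{rate}) is attained by an estimate pieced together from $O((\log n)^d)$ estimates as in Section \ref{se2}, each of which uses at most $\lceil n^{(d-1)/(2p+1)+\epsilon}\rceil$ runs per competition.
\end{corollary}

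To assess the exponent $(d-1)/(2p+1)$ we idealize a run as a least squares fit with the usual statistical error. Let $\PROB_X=\nu$. A \emph{procedure with $I$ fits} chooses, adaptively and possibly at random, $I$ finite-dimensional subspaces $V$ of $L_2(\nu)$, of any dimensions. For each of them an oracle returns some $f\in V$ with
\begin{equation}\label{oracle}
\|f-\Pi_Vm\|_\nu^2\le\dim(V)/n,
\end{equation}
where $\Pi_V$ is the orthogonal projection. The procedure has no other access to $m$, and it outputs an arbitrary $\hat m\in L_2(\nu)$.

\begin{theorem}\label{th2}
There is an oracle satisfying (\ref{oracle}) such that every procedure with $I\ge1$ fits has
\[
\sup_{m\in\M(1,p,C)}\EXP\|\hat m-m\|_\nu^2\ge c_4\cdot(nI)^{-\frac{2p}{2p+d}},
\]
where $c_4>0$ depends only on $d,p,C$. In particular, the rate $n^{-2p/(2p+1)}$ requires $I\ge c\,n^{(d-1)/(2p+1)}$.
\end{theorem}

\noindent\textbf{Remark 4.} Theorem \ref{th2} concerns the oracle model only and is not an unconditional bound on running time. Within that model its exponent is attained by our search, at the price of a factor $(\log n)^2$ in the rate; see the end of Subsection \ref{sublow}.

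\section{Proofs}\label{se4}
Put $\delta_n=K^{-p}$. Since $K^{2p+1}\le n\le(4K)^{2p+1}$, we have
\[
K/n\le\delta_n^2\le cK/n\le c\,n^{-2p/(2p+1)}.
\]
Also $\|m_n-m\|_\infty\le\log n+rC$, so it suffices to prove Theorem \ref{th1} for large $n$. We assume that $n$ is large in all lemmas.

\subsection{Learning of the weights by gradient descent}
\begin{lemma}\label{legd}
Assume $|Y_i|\le\log n$ for all $i$ and $W\le n$. Let $(\hat\ba,\hat\bb)$ be the result of the run for $S$. Then there is a vector $\bar\ba$ with
\[
F(\bar\ba,\bb_S)\le\min_\ba F(\ba,\bb_S)+\frac1n,\quad
|F(\hat\ba,\hat\bb)-F(\bar\ba,\bb_S)|\le\frac1n,\quad
\|f_{\hat\ba,\hat\bb}-f_{\bar\ba,\bb_S}\|_\infty\le\frac1{n^2}.
\]
\end{lemma}
\pf From $1\le4^{2jp}\le n$ we get
\begin{equation}\label{penb}
\|\ba\|^2/(4n)\le\pen(\ba)\le W^2\|\ba\|^2.
\end{equation}
Hence $\nabla_\ba F(\ba,\bb)=H(\bb)\ba-y(\bb)$, where for every $\bb$ the symmetric matrix $H(\bb)$ has its eigenvalues in $[1/(2n),4W^2]$, and $\|y(\bb)\|\le2\sqrt W\log n\le n$. Let $\bar\ba$ be the result of the run with $\lambda'=0$. That run is gradient descent on a quadratic function, so
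\[
F(\bar\ba,\bb_S)-\min_\ba F(\ba,\bb_S)\le\Big(1-\frac1{8W^2n}\Big)^{2t_S}(\log n)^2\le\frac1n.
\]

For the actual run we use $\|\mathbf 1-\lambda H(\bb)\|\le1$, $\lambda t_S\le n^2$ and $t_S\le n^4$, where $\mathbf 1$ is the identity matrix. They give $\|\ba^{(t)}\|\le n^3$, so all residuals are at most $n^4$ in absolute value. For $x\in\B$ the vector of neuron outputs is a $1$-Lipschitz function of $\bb$. Thus $\|\nabla_\bb F\|\le2n^7$ along the run, and $\|\bb^{(t)}-\bb_S\|\le2n^{-9}$. It follows that
\[
\|\nabla_\ba F(\ba^{(t)},\bb^{(t)})-\nabla_\ba F(\ba^{(t)},\bb_S)\|\le2(n^3\sqrt n+n^4)\cdot2n^{-9}\le8n^{-5}.
\]
The iteration with frozen inner weights is nonexpansive, so $\|\hat\ba-\bar\ba\|\le8n^{-3}$. Therefore the two networks differ by at most $8n^{-5/2}+2n^{-6}\le n^{-2}$. By (\ref{penb}) the two values of $\sqrt F$ differ by at most $9n^{-2}$. Together with $F(\bar\ba,\bb_S)\le(\log n)^2$ this gives the remaining inequality.
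\epf

\subsection{Results for neural networks with one hidden layer}
For $t\in[-1,1]$ set
\[
B_{j,k}(t)=\sigma(4^jt-kh_j)-\sigma(4^jt-(k+1)h_j)\quad(-k_j\le k<k_j)
\]
and $B_{j,k_j}(t)=\sigma(4^jt-k_jh_j)$. Since $k_jh_j=4^j+J^2$, the last function is at most $e^{-J^2}\le h_j$. Summation by parts, $0\le B_{j,k}\le h_j$ and $\sum_kB_{j,k}\le1$ show
\begin{equation}\label{basis}
f_{\ba,\bb_S}(x)=\sum_{v,j,k}A_{v,j,k}B_{j,k}(v^Tx),\qquad\sum_kB_{j,k}(t)^2\le h_j\le1.
\end{equation}
The map from $\ba$ to $(A_{v,j,k})$ is a linear bijection.

\begin{lemma}\label{leuni}
Let $C'>0$, $g\in\Hc(p,C')$ and $\|v\|=1$. There is a network on the list $(v)$ which is within $c\delta_n$ of $g(v^Tx)$ on $\B$ and has penalty at most $c\delta_n^2$.
\end{lemma}
\pf Extend $g$ to a compactly supported function on $\R$ which satisfies the same bounds with $c$ in place of $C'$. Let $\phi$ have an even, smooth Fourier transform which equals one near zero and vanishes outside $[-1,1]$. With $\phi_j=4^j\phi(4^j\cdot)$, Taylor's formula gives $|g-g*\phi_j|\le c4^{-jp}$. Telescoping, we obtain functions $\gamma_j$ with spectrum in $[-1,1]$ such that
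\[
|\gamma_j|\le c4^{-jp},\qquad\Big|g(t)-\sum_{j=0}^J\gamma_j(4^jt)\Big|\le c\delta_n.
\]
Fix $j$, write $h=h_j$, and let $\psi(y)=(\sigma(y)-\sigma(y-h))/h$. Its Fourier transform is
\[
\hat\psi(\xi)=\frac{\pi\xi}{\sinh(\pi\xi)}\cdot\frac{1-e^{-ih\xi}}{ih\xi}.
\]
On $[-2,2]$ every derivative of $1/\hat\psi$ is bounded uniformly in $h\in(0,1]$. Multiply $1/\hat\psi$ by an even smooth cutoff which equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and convolve $\gamma_j$ with the inverse transform. The result is a real function $G_j$ with $\gamma_j=G_j*\psi$, whose derivatives of each fixed order are bounded by $c4^{-jp}$. For a fixed integer $N>2p+1$, Poisson summation yields
\[
\Big|\gamma_j(y)-h\sum_{k\in\mathbb Z}G_j(kh)\psi(y-kh)\Big|\le ch^N\int\Big|\frac{\partial^N}{\partial b^N}\big(G_j(b)\psi(y-b)\big)\Big|\,db\le ch^N4^{-jp}.
\]
For $|y|\le4^j$ the terms with $k<-k_j$ or $k\ge k_j$ contribute at most $c4^{-jp}e^{-J^2}$.

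Now choose $A_{v,j,k}=G_j(kh_j)$ for $k<k_j$ and $A_{v,j,k_j}=0$. By (\ref{basis}) the error is at most
\[
c\delta_n+c\sum_{j=0}^J4^{-jp}\big(2^{-N(J-j)}+e^{-J^2}\big)\le c\delta_n,
\]
and the penalty is at most $c\sum_jk_j/n\le cK/n$.
\epf

A ridge polynomial of low degree tolerates an imprecise direction. To quantify this, for $\vartheta\in[1/K,2]$ let $\tau(\vartheta)$ be the largest element of $\mathcal T$ not exceeding $\vartheta n^{-1/Q}$. It is at least $\vartheta n^{-1/Q}/2$. We say that $\mathcal B(z,\tau)$ \emph{hits} $(v,\vartheta)$ if $\tau=\tau(\vartheta)$ and $\dist(z,v)\le\tau$.

\begin{lemma}\label{lehit}
Let $C'\ge2$, $\|v\|=1$ and $\vartheta\in[1/K,2]$.

\noindent\textbf{a)} Let $g\in\Hc(p,C')$ be a polynomial of degree at most $C'/\vartheta$. On every bundle which hits $(v,\vartheta)$ there is a network which is within $c\delta_n$ of $g(v^Tx)$ on $\B$ and has penalty at most $c\delta_n^2$.

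\noindent\textbf{b)} Consider a proposal from a list $S$ with $|S|\le R(L_n+1)$. Given $u$, each of its bundles hits $(v,\vartheta)$ with probability at least $cL_n^{-2}(\vartheta n^{-1/Q})^{d-1}$. If $\dist(v,S\cup(u))\le(r+1)\vartheta$, this probability is at least $cL_n^{-3}n^{-(d-1)/Q}$.
\end{lemma}
\pf \textbf{a)} After reflecting $v$ and $g$ we may assume $\|z-v\|\le\tau$. Fix $x\in\B$, and put $N=C'/\vartheta\ge1$ and $\phi(w)=g(w^Tx/\|w\|)$. When $w$ moves with unit speed along a segment of length at most $1/2$ starting at $z$, the point $w/\|w\|$ moves along a great circle, and its angle has bounded derivatives. As a function of this angle, $\phi$ is a trigonometric polynomial of degree at most $N$, bounded by $C'$. By Bernstein's inequality the $Q$-th derivative of $\phi$ along the segment is at most $cN^Q$. Hence, on $\{\|w-z\|\le\tau\}$, $\phi$ differs from its Taylor polynomial of degree $Q-1$ at $z$ by at most $c(N\tau)^Q\le c/n$.

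Let $\ell_\iota$ be the weights of tensor product Lagrange interpolation from the grid $(w_\iota)$ to the point $v$. They do not depend on $x$, they are bounded by $c$ by scaling, and they reproduce the Taylor polynomial. Thus
\[
\Big|g(v^Tx)-\sum_\iota\ell_\iota\,g(w_\iota^Tx/\|w_\iota\|)\Big|\le c/n.
\]
Apply Lemma \ref{leuni} to each summand.

\textbf{b)} A spherical cap of radius $t\le2$ has measure of exact order $t^{d-1}$. With probability $(2L_n)^{-2}$ we have $\rho=1/2$ and $\tau=\tau(\vartheta)$. Then $z$ is uniform on the whole sphere, which gives the first bound.

For the second bound we may assume $\|v-w_0\|\le(r+1)\vartheta$ for an entry $w_0$ of $S\cup(u)$. With probability at least $cL_n^{-3}$ we have $w=w_0$, $\tau=\tau(\vartheta)$, and $\rho$ equal to the largest element of $\mathcal T$ not exceeding $(r+1)\vartheta$. Then the cap of radius $4\rho$ around $w$ contains the cap of radius $\tau$ around $v$. So $z$ falls into the latter with probability at least $c(\tau/\rho)^{d-1}\ge cn^{-(d-1)/Q}$.
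\epf

\subsection{Sums of ridge functions on the ball}
Let $C_k^\mu$ be the Gegenbauer polynomials and $P_k=C_k^{d/2}/C_k^{d/2}(1)$. For $\|v\|=1$ let $U_{k,v}$ be the positive multiple of $x\mapsto P_k(v^Tx)$ with $\|U_{k,v}\|_\nu=1$. The $U_{k,v}$, $k\ge0$, are an orthonormal basis of the ridge functions with direction $v$ in $L_2(\nu)$. We need three classical facts:
\begin{align}
\langle U_{k,v},U_{l,w}\rangle_\nu&=1_{\{k=l\}}P_k(v^Tw),\label{add}\\
P_k(\cos\varphi)&=\EXP(\cos\varphi+i\zeta_1\sin\varphi)^k,\label{lap}\\
|P_k(\cos\varphi)|&\le\min\{1,c(k\sin\varphi)^{-d/2}\}\qquad(0<\varphi<\pi).\label{dec}
\end{align}
Here $\zeta$ is uniform on the unit ball of $\R^{d-1}$. Formula (\ref{add}) is the reproducing property of zonal harmonics, because $\nu$ is a projection of the uniform distribution on the unit sphere of $\R^{d+2}$ (Dai and Xu (2013), Chapter 1). Formula (\ref{lap}) is Laplace's integral. For (\ref{dec}) see Theorem 7.32.2 in Szeg\H{o} (1975).

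Fix a smooth nonincreasing function $\chi$ which equals one on $[0,1]$ and zero on $[2,\infty)$. For $N\ge1$ let $V_N$ multiply the $k$-th coefficient in the expansion of a function on $[-1,1]$ in the $C_k^{d/2}$ by $\chi(k/N)$.

\begin{lemma}\label{lefil}
If $g\in\Hc(p,C)$ and $N\ge1$, then $V_Ng$ is a polynomial of degree at most $2N$, $V_Ng\in\Hc(p,c)$, and $|g-V_Ng|\le cN^{-p}$ on $[-1,1]$. The constants do not depend on $N$.
\end{lemma}
\pf For $0\le j\le q+1$ let $T_j$ be the operator with multipliers $\chi_k=\chi((k+j)/N)$ for expansions in the $C_k^{d/2+j}$. By Kogbetliantz's theorem, the Ces\`aro means of order $\ell=d+2j+1$ of these expansions are positive operators (Dai and Xu (2013), Section 2.4). They preserve constants, so they are contractions in the supremum norm. Summation by parts bounds the norm of $T_j$ by
\[
\sum_k\binom{k+\ell}{\ell}|\Delta^{\ell+1}\chi_k|\le c,
\]
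since the differences are at most $cN^{-\ell-1}$ and vanish for $k>2N$.

From $(C_k^\mu)'=2\mu C_{k-1}^{\mu+1}$ we get $(T_j\phi)'=T_{j+1}\phi'$, first for polynomials and then by density for continuously differentiable $\phi$. So $(V_Ng)^{(j)}=T_jg^{(j)}$ is bounded by $c$ for $j\le q$. Given $t\ne t'$, let $h=|t-t'|$. Averaging over intervals of length $h$ gives $g^{(q)}=\phi_1+\phi_2$ with $|\phi_1|\le ch^\beta$ and $|\phi_2'|\le ch^{\beta-1}$. Boundedness of $T_q$ and $T_{q+1}$ now gives $|T_qg^{(q)}(t)-T_qg^{(q)}(t')|\le ch^\beta$. Finally, $V_N=T_0$ is bounded and reproduces polynomials of degree at most $N$, so the error bound follows from Jackson's theorem.
\epf

The next lemma excludes cancellation between distant sets of directions. Directions within either set may be arbitrarily close.

\begin{lemma}\label{lesep}
For every $M\in\N$ there is $\Lambda=\Lambda(M,d)\ge2$ with the following property. Let $k\ge1$, and let $A,A'$ be sets of unit vectors with $|A|+|A'|\le M$ and $\dist(v,w)\ge\Lambda/k$ for all $v\in A$, $w\in A'$. Then
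\[
\|f\|_\nu\le2\|f+f'\|_\nu
\]
for all $f\in\operatorname{span}\{U_{k,v}:v\in A\}$ and $f'\in\operatorname{span}\{U_{k,v}:v\in A'\}$.
\end{lemma}
\pf \emph{First step.} Let $D\subset\R^{d-1}$ be a fixed closed ball. For a signed measure $\alpha$ consisting of at most $M$ atoms in $D$ put
\[
[\alpha]=\max_{|\gamma|<M}\Big|\int y^\gamma\alpha(dy)\Big|,\qquad\hat\alpha(\xi)=\int e^{i\xi^Ty}\alpha(dy),
\]
where $\gamma$ runs over multi-indices. We claim that, for smooth $\phi$ and with constants depending only on $D$ and $M$,
\begin{equation}\label{ker}
\Big|\int\phi\,d\alpha\Big|\le c[\alpha]\,\|\phi\|_{C^M(D)},\qquad\EXP|\hat\alpha(\zeta)|^2\ge c[\alpha]^2.
\end{equation}
For any $y_1,\dots,y_M\in D$ there is a polynomial of degree less than $M$, with coefficients bounded by $c\|\phi\|_{C^M(D)}$, which agrees with $\phi$ at these points (cf.\ Kergin (1980)). Indeed, write
\[
\phi(y)=\phi(y_1)+\sum_l(y-y_1)^{(l)}\phi_l(y),\qquad\phi_l(y)=\int_0^1\partial_l\phi(y_1+t(y-y_1))\,dt,
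\]
and interpolate the $\phi_l$ at $y_2,\dots,y_M$ by induction. This proves the first inequality.

If the second failed, there would be a sequence with $[\alpha]=1$ and $\EXP|\hat\alpha(\zeta)|^2\to0$. By the first inequality the entire functions $\hat\alpha$ are locally uniformly bounded on $\mathbb C^{d-1}$. By Montel's theorem a subsequence converges locally uniformly. Its limit vanishes on the real unit ball, hence everywhere. So the derivatives at the origin tend to zero, which contradicts $[\alpha]=1$.

\emph{Second step.} Suppose the lemma is false. Then there is a sequence of counterexamples with $\Lambda\to\infty$. Both $A$ and $A'$ are nonempty, so $k\to\infty$. Pass to a subsequence along which $|A|$ and $|A'|$ are constant and, after numbering the points, $k\dist(v,w)$ is bounded or tends to infinity for each pair. Boundedness is an equivalence relation, and each class $\Gamma$ lies in $A$ or in $A'$. Since $U_{k,-v}=\pm U_{k,v}$, we may change signs so that all points of $\Gamma$ are within $O(1/k)$ of one of them, say $v_\Gamma$.

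Let $\omega(y)=R_1(y^{(1)})\cdots R_{d-1}(y^{(d-1)})e_d$, where $R_l(t)$ is the rotation by the angle $t$ from $e_d$ towards $e_l$ in the plane of these two standard basis vectors. Then $\omega(y)=(y,1)+O(\|y\|^2)$, so $\omega$ is a chart near $e_d$. Take orthogonal matrices $O_\Gamma$ with $O_\Gamma e_d=v_\Gamma$, and put $\omega_\Gamma(y)=O_\Gamma\omega(y/k)$. The part of $f$ or $f'$ belonging to $\Gamma$ has the form
\[
f_\Gamma=\int U_{k,\omega_\Gamma(y)}\,\alpha_\Gamma(dy),
\]
where $\alpha_\Gamma$ has at most $M$ atoms in a fixed ball $D$. By (\ref{add}),
\[
\langle f_\Gamma,f_{\Gamma'}\rangle_\nu=\iint H_{\Gamma\Gamma'}\,d\alpha_\Gamma\,d\alpha_{\Gamma'},\qquad H_{\Gamma\Gamma'}(y,y')=P_k\big(\omega_\Gamma(y)^T\omega_{\Gamma'}(y')\big).
\]
In each coordinate of $y/k$ and $y'/k$ this kernel is a trigonometric polynomial of degree at most $k$, and it is bounded by one. By Bernstein's inequality all its partial derivatives in $(y,y')$ are bounded by one.

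For $\Gamma\ne\Gamma'$ the kernel tends to zero pointwise by (\ref{dec}). For $\Gamma=\Gamma'$ the angle $\varphi$ between the two points satisfies $k\varphi\to\|y-y'\|$, so by (\ref{lap}) the kernel tends to $\EXP e^{i\zeta^T(y-y')}$. By the Arzel\`a--Ascoli theorem both limits hold in $C^{2M}(D\times D)$. Using the first part of (\ref{ker}) in each variable, we get
\[
\langle f_\Gamma,f_{\Gamma'}\rangle_\nu=o(1)[\alpha_\Gamma][\alpha_{\Gamma'}]\quad(\Gamma\ne\Gamma'),\qquad
\|f_\Gamma\|_\nu^2=\EXP|\hat\alpha_\Gamma(\zeta)|^2+o(1)[\alpha_\Gamma]^2.
\]
The second part of (\ref{ker}) now gives $\langle f_\Gamma,f_{\Gamma'}\rangle_\nu=o(1)\|f_\Gamma\|_\nu\|f_{\Gamma'}\|_\nu$ for $\Gamma\ne\Gamma'$. Therefore
\[
\|f\|_\nu^2\le(1+o(1))\sum_\Gamma\|f_\Gamma\|_\nu^2=(1+o(1))\|f+f'\|_\nu^2,
\]
a contradiction.
\epf

A function $g(v^Tx)$ is called a \emph{term attached to} a set $A$ of unit vectors if, for some $\vartheta\in[1/K,2]$, $g$ is a polynomial in $\Hc(p,c)$ of degree at most $c/\vartheta$ and $\dist(v,A)\le r\vartheta$. A bundle hits the term if it hits $(v,\vartheta)$. In the next lemma the constants $c$, including those in this definition, may depend on $M$. It is essential that the factor $2$ does not.

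\begin{lemma}\label{ledec}
Let $M\in\N$ and $m\in\M(r,p,C)$, and let $f$ be a network on a list $S$ with $|S|\le M$. Then there are functions $\mu_0,\dots,\mu_r$ with the following properties.

\noindent\textbf{a)} $\|m-\mu_r\|_\infty\le c\delta_n$, and $\|\mu_r-\mu_i\|_\nu\le2\|m-f\|_\nu$ for all $i$.

\noindent\textbf{b)} $\mu_0$ is a sum of $r$ terms attached to $S$. For $i\ge1$, $\mu_i-\mu_{i-1}$ is a sum of at most $r$ terms attached to $\{\bc_i\}$.
\end{lemma}
\pf Let $\Lambda=\Lambda(M+r,d)$, and let $S^{(i)}$ consist of the entries of $S$ and of $\bc_1,\dots,\bc_i$. Define $\vartheta_{s,i}$ as the smallest $\vartheta\ge1/K$ for which there is a chain $\bc_s=v_0,v_1,\dots,v_l$, $l\ge0$, with
\[
v_0,\dots,v_{l-1}\in\{\bc_1,\dots,\bc_r\},\qquad v_l\in S^{(i)},\qquad\dist(v_{j-1},v_j)\le\vartheta\quad(1\le j\le l).
\]
Removing repetitions, we can take $l\le r$. The numbers $\vartheta_{s,i}$ lie in $[1/K,2]$, are nonincreasing in $i$, and satisfy $\vartheta_{s,r}=1/K$. Set
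\[
\mu_i(x)=\sum_{s=1}^r\big(V_{\Lambda/\vartheta_{s,i}}\,g_s\big)(\bc_s^Tx).
\]
We have $\dist(\bc_s,S)\le r\vartheta_{s,0}$. The index $s$ contributes to $\mu_i-\mu_{i-1}$ only if $\vartheta_{s,i}<\vartheta_{s,i-1}$. In that case its optimal chain ends at $\bc_i$, so $\dist(\bc_s,\bc_i)\le r\vartheta_{s,i}$, and its contribution has degree at most $2\Lambda/\vartheta_{s,i}$. Lemma \ref{lefil} now gives b) and the first part of a).

Write $g_s(\bc_s^T\cdot)=\sum_k\hat g_{s,k}U_{k,\bc_s}$, and expand $f$ likewise. By (\ref{add}) the components of different degrees $k$ are orthogonal. Denote them by a subscript $[k]$. We have $(\mu_r-\mu_i)_{[0]}=0$, and for $k\ge1$
\begin{align*}
(\mu_r-\mu_i)_{[k]}&=\sum_s\Big(\chi\Big(\frac k{\Lambda K}\Big)-\chi\Big(\frac{k\vartheta_{s,i}}\Lambda\Big)\Big)\hat g_{s,k}U_{k,\bc_s}\\
&=\int_{\max\{1,k/(\Lambda K)\}}^\infty|\chi'(t)|\sum_{s:\,\vartheta_{s,i}>t\Lambda/k}\hat g_{s,k}U_{k,\bc_s}\,dt.
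\end{align*}
Fix $t$ in the range of integration and put $\vartheta=t\Lambda/k\ge\max\{\Lambda/k,1/K\}$. Let $A=\{\bc_s:\vartheta_{s,i}>\vartheta\}$, and let $A'$ consist of the other $\bc_s$ and the entries of $S$. No point of $A$ is within distance $\vartheta$ of $A'$, since otherwise it would have a chain to $S^{(i)}$ with steps at most $\vartheta$. So Lemma \ref{lesep} bounds the norm of the inner sum by $2\|(m-f)_{[k]}\|_\nu$. As $\int|\chi'|=1$, the same bound holds for $(\mu_r-\mu_i)_{[k]}$. Square and sum over $k$.
\epf

\subsection{Two auxiliary results from empirical process theory}
Define
\[
\bar F(\ba,S)=\|f_{\ba,\bb_S}-m\|_X^2+\pen(\ba),\qquad e(S)=\min_\ba\bar F(\ba,S)^{1/2}.
\]
The choice $\ba=\mathbf 0$ shows $e(S)\le rC$. Let $Z=Y-m(X)$, $Z_i=Y_i-m(X_i)$ and $F^*=\frac1n\sum_iZ_i^2$.

We use two inequalities for means of $n$ independent, identically distributed, centered summands. For symmetric $N\times N$ matrices $\Xi_i$ with $\|\Xi_i\|\le B$ and $\|\EXP\Xi_i^2\|\le B$, Theorem 1.4 in Tropp (2012) gives
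\begin{equation}\label{tropp}
\PROB\Big\{\Big\|\frac1n\sum_i\Xi_i\Big\|\ge t\Big\}\le2N\exp\Big(-\frac{nt^2}{2B(1+t/3)}\Big).
\end{equation}
For vectors $\xi_i$ with $\|\xi_i\|\le B$ and $\EXP(w^T\xi_i)^2\le s^2\|w\|^2$ for all $w$, the inequality of Bousquet (2002) implies that, with probability at least $1-e^{-t}$,
\begin{equation}\label{bous}
\Big\|\frac1n\sum_i\xi_i\Big\|\le2\sqrt{\frac{\EXP\|\xi_1\|^2}n}+s\sqrt{\frac{2t}n}+\frac{4Bt}{3n}.
\end{equation}

\begin{lemma}\label{leemp}
Assume (\ref{subg}) and $m\in\M(r,p,C)$, and let $\PROB_X$ be any distribution on $\B$. Fix $M\in\N$ and $\eta\in(0,1)$. With probability at least $1-n^{-2}$ we have $\max_i|Y_i|\le\log n$ and
\begin{equation}\label{unif}
|F(\ba,\bb_S)-F^*-\bar F(\ba,S)|\le\eta\bar F(\ba,S)+c\delta_n^2
\end{equation}
simultaneously for all $S$ with $|S|\le M$ and all $\ba$ with $\pen(\ba)\le n$.
\end{lemma}
\pf By (\ref{subg}), the event $\max_i|Y_i|\le\log n$ fails with probability at most $n^{-3}$. On this event $Z_i=\bar Z_i$, where $\bar Z=Z1_{\{|Z|\le2\log n\}}$. Also $\PROB\{Z^2>t\}\le ce^{-t/c}$.

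\emph{First step.} Fix $S$. Let $\Phi(x)\in\R^{W+1}$ have the coordinates $4^{-jp}B_{j,k}(v^Tx)$ and $m(x)/\sqrt K$. Let $\theta$ have the coordinates $4^{jp}A_{v,j,k}$ and $-\sqrt K$. Put
\[
\Sigma=\EXP\{\Phi(X)\Phi(X)^T\}+\mathbf 1/n,\qquad\Psi=\Sigma^{-1/2}\Phi(X),\qquad w=\Sigma^{1/2}\theta,
\]
and define $\Psi_i$ with $X_i$ in place of $X$. Then $f_{\ba,\bb_S}(X)-m(X)=w^T\Psi$, $\|w\|^2=\bar F(\ba,S)+K/n$, $\|\EXP\Psi\Psi^T\|\le1$, and
\begin{equation}\label{split}
F(\ba,\bb_S)-F^*-\bar F(\ba,S)=w^T\Big(\frac1n\sum_i\Psi_i\Psi_i^T-\EXP\Psi\Psi^T\Big)w-2w^T\frac1n\sum_iZ_i\Psi_i.
\end{equation}
By (\ref{basis}),
\[
\|\Phi(x)\|^2\le M(J+1)\max\{K^{-1/2},K^{-2p}\}+c/K\le n^{-\gamma}
\]
for some $\gamma>0$ depending only on $p$. Hence $\|\Psi\|^2\le n^{1-\gamma}$. By (\ref{tropp}) the matrix in (\ref{split}) has norm at most $\eta/2$, except with probability $2(W+1)e^{-cn^\gamma}$.

\emph{Second step.} We show $\EXP\{\bar Z^2\|\Psi\|^2\}\le cK$. Let $\Sigma_t=\EXP\{1_{\{Z^2>t\}}\Phi(X)\Phi(X)^T\}$. In the order of symmetric matrices, $\Sigma\ge\Sigma_t+\mathbf 1/n$, and $(\Sigma_t+\mathbf 1/n)^{-1}\Sigma_t$ is bounded both by $\mathbf 1$ and by $n\Sigma_t$. Comparing diagonal entries and using (\ref{basis}), we obtain
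\begin{align*}
\EXP\{1_{\{Z^2>t\}}\|\Psi\|^2\}&=\tr(\Sigma^{-1}\Sigma_t)\le\tr\big((\Sigma_t+\mathbf 1/n)^{-1}\Sigma_t\big)\\
&\le1+M\sum_{j=0}^J\min\big\{2k_j+1,\;n4^{-2jp}\,\PROB\{Z^2>t\}\big\}\\
&\le cJ^2\sqrt K+cK\sum_{l=0}^J\min\{2^{-l},4^{2pl}e^{-t/c}\},
\end{align*}
where $l=J-j$. The integral of the $l$-th minimum over $t>0$ is at most $c(l+1)2^{-l}$. So integration over $0<t<4(\log n)^2$ proves the claim.

Since $\EXP\{Z\Psi\}=0$, we have $\|\EXP\{\bar Z\Psi\}\|\le\sqrt n\,\EXP|Z-\bar Z|\le1/n$. Apply (\ref{bous}) to the centered vectors $\bar Z_i\Psi_i$, with $s=2\log n$, $B=4\sqrt n\log n$ and $t=(\log n)^2$. Except with probability $e^{-(\log n)^2}$,
\[
\Big\|\frac1n\sum_i\bar Z_i\Psi_i\Big\|\le c\sqrt{K/n}+c(\log n)^3/\sqrt n\le c\delta_n.
\]
Then (\ref{split}) is bounded in absolute value by $\frac\eta2\|w\|^2+c\delta_n\|w\|\le\eta\|w\|^2+c\delta_n^2$. This is (\ref{unif}) for the fixed list.

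\emph{Third step.} Take a union bound over the at most $n^c$ lists of length at most $M$ whose entries lie in a minimal $n^{-10}$-net of the sphere. If $\pen(\ba)\le n$, then $\|\ba\|\le2n$ by (\ref{penb}). Replacing the entries of $S$ by the nearest points of the net then changes the network, which is bounded by $2n^{3/2}$, by at most $2n^{-7}$. So it changes $F$ and $\bar F$ by at most $1/n\le\delta_n^2$.
\epf

\begin{lemma}\label{lesel}
Under the assumptions of Lemma \ref{leemp}, the data have the following property with probability at least $1-n^{-2}$. In every competition between lists of length at most $M$, the winner $\hat S$ and its trained network $\hat f$ satisfy, for each competitor $S$,
\[
\max\{e(\hat S),\|\hat f-m\|_X\}\le(1+\eta)\,e(S)+c\delta_n.
\]
\end{lemma}
\pf Use Lemma \ref{leemp} with a number $\eta'$ such that $(1+\eta')/(1-\eta')\le(1+\eta)^2$. Let $\ba$ attain $e(S)$, and let $\bar\ba$ be the vector of Lemma \ref{legd} for $\hat S$. Both have penalty at most $n$. Lemma \ref{legd}, applied to both runs, gives $F(\bar\ba,\bb_{\hat S})\le F(\ba,\bb_S)+3/n$. By (\ref{unif}),
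\[
(1-\eta')\bar F(\bar\ba,\hat S)\le(1+\eta')e(S)^2+c\delta_n^2.
\]
Take square roots and use $\|\hat f-f_{\bar\ba,\bb_{\hat S}}\|_\infty\le n^{-2}$.
\epf

\subsection{Proof of Theorem \ref{th1}}
In both cases we show that
\begin{equation}\label{goal}
\|\tilde m_n-m\|_X\le c\delta_n\quad\text{with probability at least }1-1/n.
\end{equation}
This implies (\ref{rate}), because truncation at $\log n\ge rC$ does not increase the error and the exceptional event contributes at most $4(\log n)^2/n$.

\medskip\noindent\textbf{a)} Choose $\alpha\in(0,1)$ and then $l_0\in\N$ such that
\begin{equation}\label{alpha}
(1-\alpha)^{l_0}+2\alpha(6r\kappa)^2\le(8\kappa)^{-2}.
\end{equation}
Define $\eta$ by $(1+\eta)^3=1+\alpha$ and put $M=R(l_0+1)$. We may assume $L_n\ge l_0$. Condition on data with the property of Lemma \ref{lesel}. That property covers all lists of length at most $M$, so it applies although the lists in the search depend on the data. From now on only the proposals are random. Consider one cycle and write $e_l=e(S_l)$. We have $|S_l|\le M$ for $l\le l_0$.

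\emph{First step: enlargement.} Apply Lemma \ref{ledec} to the network on $S_0$ which attains $e_0$. The bounds on the density give $\|\mu_r-\mu_i\|_X\le2\kappa e_0$. Hence the functions
\[
f_i=\mu_0+r(\mu_i-\mu_{i-1})\qquad(i=1,\dots,r)
\]
satisfy
\begin{equation}\label{avg}
\frac1r\sum_{i=1}^rf_i=\mu_r,\qquad\|f_i-\mu_r\|_X\le6r\kappa e_0.
\end{equation}
Each $f_i$ is a sum of at most $2r$ terms, attached to $S_0$ or to $\{\bc_i\}$.

Let $l<l_0$, condition on the search up to $S_l$, and let $f$ be the network on $S_l$ which attains $e_l$. By (\ref{avg}) there is an index $i$ with
\begin{equation}\label{sign}
\langle f-m,f_i-\mu_r\rangle_X\le0.
\end{equation}
Call a proposal from $S_l$ \emph{good} if $\|u-\bc_i\|\le1/K$ and the $j$-th term of $f_i$ is hit by the $j$-th bundle for every $j$. The first condition has probability at least $cK^{-(d-1)}$. If it holds, each term satisfies $\dist(v,S_l\cup(u))\le r\vartheta+1/K\le(r+1)\vartheta$. The bundles are independent given $u$. By Lemma \ref{lehit} b) and $2r(d-1)/Q\le\epsilon/2$, a proposal is good with probability at least
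\begin{equation}\label{good}
cK^{-(d-1)}\big(L_n^{-3}n^{-(d-1)/Q}\big)^{2r}\ge n^{-\frac{d-1}{2p+1}-\frac{3\epsilon}4}.
\end{equation}
So some proposal $S'$ is good, except with probability $\exp(-n^{\epsilon/4})\le n^{-2}$.

By Lemma \ref{lehit} a) there is a network $\tilde f$ on $S'$ with $\|\tilde f-f_i\|_\infty\le c\delta_n$ and penalty at most $c\delta_n^2$. Then $(1-\alpha)f+\alpha\tilde f$ is a network on $S_l\cup S'$. Its penalty is at most $(1-\alpha)^2$ times that of $f$, plus $c\delta_n^2$, and its difference from $m$ is
\[
(1-\alpha)(f-m)+\alpha(f_i-\mu_r)+\alpha(\tilde f-f_i+\mu_r-m).
\]
With (\ref{avg}) and (\ref{sign}) this yields
\[
e(S_l\cup S')\le\big((1-\alpha)^2e_l^2+\alpha^2(6r\kappa e_0)^2\big)^{1/2}+c\delta_n.
\]
Now use Lemma \ref{lesel} and $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. Since $(1+\eta)^3=1+\alpha$, we get
\[
e_{l+1}^2\le(1-\alpha)e_l^2+2\alpha^2(6r\kappa e_0)^2+c\delta_n^2.
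\]
Iterating and using (\ref{alpha}), we conclude
\begin{equation}\label{grown}
e_{l_0}\le\frac{e_0}{8\kappa}+c\delta_n.
\end{equation}

\emph{Second step: reduction.} Apply Lemma \ref{ledec} again, now to the network on $S_{l_0}$ which attains $e_{l_0}$. By (\ref{grown}) the new function $\mu_0$ satisfies
\[
\|\mu_0-m\|_X\le2\kappa e_{l_0}+c\delta_n\le e_0/4+c\delta_n.
\]
It is a sum of $r$ terms attached to $S_{l_0}$, hence to the longer list $S_{L_n}$. By Lemma \ref{lehit} b), the first $r$ bundles of a proposal from $S_{L_n}$ hit these terms with probability at least the right-hand side of (\ref{good}). Except with probability $n^{-2}$, this happens for some proposal $S'$, and then $e(S')\le e_0/4+c\delta_n$ by Lemma \ref{lehit} a). By Lemma \ref{lesel} the result $\hat S$ of the cycle and its trained network $\hat f$ satisfy
\begin{equation}\label{half}
\max\{e(\hat S),\|\hat f-m\|_X\}\le e(S_0)/2+c\delta_n.
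\end{equation}

\emph{Third step.} Every cycle starts from a list of length at most $R$, so (\ref{half}) has the same constant in all cycles. It holds in all of them except with probability $L_n(l_0+1)n^{-2}$. In that case
\[
\|\tilde m_n-m\|_X\le2^{-L_n}rC+c\delta_n\le c\delta_n,
\]
which proves (\ref{goal}).

\medskip\noindent\textbf{b)} Only the last competition is needed. By Lemma \ref{lefil}, $\sum_s(V_Kg_s)(\bc_s^Tx)$ is within $c\delta_n$ of $m$. By the first bound in Lemma \ref{lehit} b), the $s$-th bundle of a proposal hits $(\bc_s,1/K)$ for all $s\le r$ with probability at least
\[
\big(cL_n^{-2}(K^{-1}n^{-1/Q})^{d-1}\big)^r\ge n^{-\frac{r(d-1)}{2p+1}-\frac{3\epsilon}4}.
\]
By Lemma \ref{lehit} a), except with probability $n^{-2}$ some competitor $S'$ has $e(S')\le c\delta_n$. Lemma \ref{lesel} with $M=R$ and $\eta=1/2$ gives (\ref{goal}).
\epf

\subsection{Proof of Corollary \ref{co1}}
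Identify the cube with $[0,1]^d$. Split each interval $[2^{-j-1},2^{-j})$, $1\le j\le L_n$, and its mirror image about $1/2$ into $d$ equal parts. The products of these parts are $O(L_n^d)$ disjoint boxes $D$. They cover the cube up to a set of probability $c/n$, on which we estimate $m$ by zero.

Let $E_D$ be the ellipsoid with the center and axes of $D$ whose semi-axes are $\sqrt d/2$ times the side lengths of $D$. It contains $D$ and lies in the cube. Map $E_D$ affinely onto $\B$ and apply the estimate of Theorem \ref{th1} a) to the $n_D$ observations in $E_D$, with the parameters for sample size $n_D$. Use the result on $D$, or use zero if $n_D<2$.

The inverse affine map sends $\B$ into $\B$, so its linear part has norm at most one. Hence the transformed regression function belongs to $\M(r,p,C)$. The conditional distribution given $X\in E_D$ satisfies (\ref{subg}) and the density condition, with a $\kappa$ independent of $D$. Put $\pi_D=\PROB_X(E_D)$. Since $n_D$ is binomial, $\EXP(1+n_D)^{-1}\le1/(n\pi_D)$. By Theorem \ref{th1} and Jensen's inequality the expected error is at most
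\[
\frac cn+c\sum_D\pi_D\,\EXP(1+n_D)^{-\frac{2p}{2p+1}}\le\frac cn+c\,n^{-\frac{2p}{2p+1}}\sum_D\operatorname{vol}(D)^{\frac1{2p+1}}.
\]
The last sum is bounded by a constant times the $d$-th power of a convergent geometric series.
\epf

\subsection{Proof of Theorem \ref{th2}}\label{sublow}
The oracle returns zero whenever (\ref{oracle}) allows this, and $\Pi_Vm$ otherwise. For $k\in\N$ consider
\[
m_\xi(x)=c_5k^{-p}\cos(\pi\xi^Tx),\qquad\xi\in\{1,\dots,k\}^d.
\]
For sufficiently small $c_5=c_5(d,p,C)$ these functions belong to $\M(1,p,C)$. The integral $\int\cos^2(\pi\xi^Tx)\nu(dx)$ is positive and tends to $1/2$ as $\|\xi\|\to\infty$, so $\|m_\xi\|_\nu^2\ge c_6k^{-2p}$. The $m_\xi$ are orthogonal on $[-1,1]^d$. Apply Bessel's inequality there to each element of an orthonormal basis of $V$, extended by zero. This gives
\begin{equation}\label{bes}
\sum_\xi\|\Pi_Vm_\xi\|_\nu^2\le c_7k^{-2p}\dim V.
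\end{equation}

Fix the internal randomness of the procedure. Let $V_1,\dots,V_I$ and $\hat m_0$ be its queries and its output when all answers are zero. By (\ref{bes}), the query $V_t$ has a nonzero answer for at most $c_7nk^{-2p}$ values of $\xi$. So the output is $\hat m_0$ for all but $c_7nIk^{-2p}$ values of $\xi$.

If $\|\hat m_0-m_\xi\|_\nu^2\le\|m_\xi\|_\nu^2/2$, then the projection of $m_\xi$ onto the span of $\hat m_0$ has squared norm at least $c_6k^{-2p}/2$. By (\ref{bes}) this happens for at most $2c_7/c_6$ values of $\xi$. Choose $k=\lceil c_8(nI)^{1/(2p+d)}\rceil$ with $c_8$ so large that
\[
c_7nIk^{-2p}+2c_7/c_6\le k^d/2.
\]
Then the squared error, averaged over $\xi$, is at least $c_6k^{-2p}/4$. Averaging over the internal randomness completes the proof.
\epf

We finally justify Remark 4. To compare two lists of length at most $M$ in the oracle model, query the span $V$ of their starting neurons. If $f$ is the answer, prefer the list with the smaller value of $\min_\ba(\|f_{\ba,\bb_S}-f\|_\nu^2+\pen(\ba))$, and take the minimizer as its network. This compares the values $e(S)$ with $m$ replaced by $m+f-\Pi_Vm$, which changes them by at most $c\delta_n$. Replace each competition by a knock-out tournament, which has $O(\log n)$ rounds for the smallest admissible $I_n$. Then the conclusion of Lemma \ref{lesel} holds with $\delta_n\log n$ in place of $\delta_n$. The proof of Theorem \ref{th1} a) gives the rate $(\log n)^2n^{-2p/(2p+1)}$ with $O(L_n^2\,n^{(d-1)/(2p+1)+\epsilon})$ fits.

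\end{document}
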